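# Distributed LQR Design from Local Data without a Coupling-Gain Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malladi and Monshizadeh showed that agents holding one sample each of an unknown linear system can jointly compute its linear-quadratic regulator (LQR). Their theorem needs a coupling gain above a threshold that depends on the unknown system, a zero initial state, a fixed undirected graph and a known input matrix. We give an algorithm that needs none of these. For stabilizable and detectable problems it converges exponentially to the stabilizing Riccati solution, from arbitrary symmetric initial estimates and zero-sum integrator states. The graph may be directed and switching, provided that it is uniformly jointly strongly connected and each agent knows its outgoing weight. For a positive definite state weight, the convergence time is polynomial in the problem and graph constants and logarithmic in the accuracy. With noiseless data of full rank, neither the input matrix nor the number of agents has to be known. Finally, with private masks and keys, the messages disclose in a set-membership sense only the Riccati solution, the input matrix and the Gram matrix of the state-input samples.

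## 1 Introduction

Data-driven control replaces a model of the plant by measurements. When the measurements belong to different owners, the design must be carried out over a network, preferably without handing the model to any participant.

Malladi and Monshizadeh [1] formulated this problem for $N$ agents with one sample each. They split the unknown state matrix as $A=\sum_iA_i$, where agent $i$ obtains $A_i$ from data, and proposed the proportional-integral (PI) dynamics

$$
\begin{aligned}
\dot P_i&=NA_i^TP_i+NP_iA_i+Q-P_iDP_i+\gamma\sum_{j\in\mathcal N_i}(P_j-P_i)+\gamma\sum_{j\in\mathcal N_i}(Y_j-Y_i),\\
\dot Y_i&=-\gamma\sum_{j\in\mathcal N_i}(P_j-P_i).
\end{aligned}\tag{1}
$$

Here $D=BR^{-1}B^T$ and $\mathcal N_i$ is the neighbor set of agent $i$. Their main result [1, Theorem 4] assumes $Q,R>0$, a stabilizable pair $(A,B)$ and a connected undirected graph. It states that the solution of (1) starting at zero converges to the stabilizing Riccati solution $P^*$ whenever $\gamma$ exceeds some $\gamma^*$.

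*Motivation and Challenges.* The threshold obtained in [1] depends on the graph, on all shares and on $P^*$, so no agent can evaluate it. Some restriction on the gain and the initial state of (1) is unavoidable, as Section 7 shows. The prescribed initial state also exposes the shares, because it gives $\ddot P_i(0)=N(A_i^TQ+QA_i)$.

The threshold could be avoided by averaging the matrices $NA_i$ and solving the Riccati equation locally. This gives $A$ to every agent and to any eavesdropper. We therefore keep the feature of (1) that a share enters only through the local Riccati residual. The resulting vector field is quadratic, has solutions with finite escape time, and is in general neither a Euclidean gradient nor monotone.

*Related work.* The PI coupling in [1] comes from the theory of blended dynamics [2], [3], which relies on sufficiently strong coupling. Zeng, Chen and Hong solve Riccati equations by an iterative refinement built from distributed optimization subproblems [4]. They also treat Riccati inequalities, with convergence from any initial condition and a feasibility test [5]. Nested iterations for finite-horizon problems on a fixed undirected graph appear in [6], and [7] surveys network flows for matrix equations. Adaptive local step sizes have been developed for decentralized minimization [8], [9], where the analysis uses an objective function. We know of no earlier Riccati solver that combines untuned global exponential convergence with a proof that its messages do not identify $A$.

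The components of our algorithm are known. It uses push-pull tracking [10], [11], ratio consensus [12] and a projected flow [13]. The step size decreases with an accumulated residual, as in AdaGrad [14], and the accumulation is exponentially weighted, an idea from adaptive stabilization [15]. Vanishing masks [16], [17] and zero-sum keys [18] come from private average consensus. What we add is the particular adaptation law, its global analysis for the Riccati equation, and the resulting description of what is disclosed.

*Contributions.* There are three results.

First, we give dynamics with two matrix states per agent, as in (1), and one additional scalar that is never transmitted. For stabilizable and detectable problems they converge exponentially for every coupling strength, all symmetric initial estimates and all zero-sum integrator states. This holds on uniformly jointly strongly connected digraphs with known outgoing weights. The constants are polynomial when $Q>0$. Under detectability, each local scalar stays bounded exactly when the plant is stabilizable (Theorem 1).

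Second, for noiseless state-input data of full rank, the agents obtain the exact LQR gain without knowing $B$ or $N$, while the shares are still being computed (Theorem 2). In [1] the shares must be exact at the start, and an uncertain $B$ leads to a suboptimality bound.

Third, for the masked scheme we determine exactly which data sets are compatible with the complete record of messages (Theorem 3).

Sections 2 and 3 fix the setting, and Section 4 describes the shares. Section 5 contains the main theorem and Section 6 its two consequences. Section 7 compares the algorithm with (1) on two examples, and Section 8 concludes. Two technical proofs are in the Appendix.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. For a collection $X=(X_1,\dots,X_N)$ of matrices, $|X|:=\sum_i\|X_i\|$. The symmetric $n\times n$ matrices form the space $\mathbb S$, with positive semidefinite cone $\mathbb S_+$. The projection $[\cdot]_+$ onto $\mathbb S_+$ replaces negative eigenvalues by zero. It is nonexpansive, and $J=[X]_+-X$ satisfies $J\ge0$ and $J[X]_+=0$.

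The agents are indexed by $\mathcal I=\{1,\dots,N\}$, $N\ge2$. Agent $i$ receives from agent $j$ with a piecewise continuous weight $a_{ij}(t)\ge0$, where $a_{ii}=0$. It knows its incoming weights and its total outgoing weight $\sum_ja_{ji}(t)$. All agents use the same time $t$.

**Assumption 1.** There are $\bar a,T,\delta>0$ such that $\sum_ja_{ij}(t)\le\bar a$ and $\sum_ja_{ji}(t)\le\bar a$ for all $i$ and $t$. For every $t\ge0$, the arcs $j\to i$ with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected digraph.

The agents do not know these constants. Define two Laplacians by

$$
(L_rX)_i=\sum_ja_{ij}(X_i-X_j),\qquad (L_cX)_i=\sum_j(a_{ji}X_i-a_{ij}X_j).\tag{2}
$$

Note that $\sum_i(L_cX)_i=0$. Let $v(t)\in\mathbb R^N$ solve $\dot v=-L_cv$ with $v_i(0)=1$, so that $\sum_iv_i=N$. The next lemma is a standard consensus estimate, proved in the Appendix in the form that we need.

**Lemma 1.** *Under Assumption 1 there are $\eta,\lambda\in(0,1]$, $c_0\ge1$ and a probability vector $\pi(t)$ such that $\pi_i(t)\ge\eta$, $v_i(t)\ge\eta$, and the following hold for every locally integrable $U$.*

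*(a) If $\dot X=-L_rX+U$, then $\bar X:=\sum_j\pi_jX_j$ satisfies $\dot{\bar X}=\sum_j\pi_jU_j$ and*

$$
\|X_i(t)-\bar X(t)\|\le c_0e^{-\lambda t}|X(0)|+c_0\int_0^te^{-\lambda(t-s)}|U(s)|\,ds.\tag{3}
$$

*(b) If $\dot X=-L_cX+U$, then $\|X_i-\frac{v_i}{N}\sum_jX_j\|$ is bounded by the right-hand side of (3).*

For a fixed connected undirected graph with all edge weights equal to $\gamma$, one can take $\eta=1/N$, $c_0=1$ and $\lambda=\min\{1,\gamma\lambda_2\}$. Here $\lambda_2$ is the algebraic connectivity of the unweighted graph.

## 3 Problem statement

Consider $\dot x=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and the algebraic Riccati equation

$$
F(P):=A^TP+PA+Q-PDP=0,\qquad D=BR^{-1}B^T.\tag{4}
$$

**Assumption 2.** $Q\ge0$, $R>0$, and $(A,Q)$ is detectable.

We use the following classical result [19, Theorem 3.7]. If Assumption 2 holds and $(A,B)$ is stabilizable, then (4) has a unique solution $P^*\in\mathbb S_+$, and $A-DP^*$ is Hurwitz. Every solution of $\dot P=F(P)$ starting in $\mathbb S_+$ exists for all $t\ge0$, stays in $\mathbb S_+$ and tends to $P^*$. The LQR gain is $K^*=-R^{-1}B^TP^*$.

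Conversely, under Assumption 2, *a solution $P\ge0$ of (4) exists only if $(A,B)$ is stabilizable*. To see this, let $(A-DP)z=sz$ with $\operatorname{Re}s\ge0$. Equation (4) gives

$$
2\operatorname{Re}(s)\,z^*Pz+z^*(Q+PDP)z=0.
$$

Thus $Qz=0$ and $DPz=0$, so $Az=sz$. Detectability forces $z=0$, and hence $A-DP$ is Hurwitz.

Agent $i$ holds one sample $(x_i,u_i,r_i)$ with $r_i=Ax_i+Bu_i$. Put $z_i=\operatorname{col}(x_i,u_i)$.

**Problem 1.** Given $Q$, $R$ and the local samples, compute $K^*$ at every agent by dynamics whose parameters are independent of the plant, the data and the graph.

The condition on the data is the one used in [1] for an uncertain input matrix.

**Assumption 3.** The matrix $\Gamma:=\frac1N\sum_iz_iz_i^T$ is invertible.

## 4 Data-based splitting scheme

Following [1], we use shares of rank at most one, namely

$$
[A_i\;\;B_i]:=\tfrac1N\,r_iz_i^T\Gamma^{-1},\qquad\text{so that}\qquad\sum_i[A_i\;\;B_i]=[A\;\;B].\tag{5}
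$$

They are computed with the following *averaging filter*, which has local inputs $H_i$ and transmitted outputs $X_i$:

$$
X_i=H_i+Y_i,\qquad \dot Y=-L_cX,\qquad \sum_iY_i(0)=0.\tag{6}
$$

**Lemma 2.** *Let Assumption 1 hold. If each $H_i(t)$ is continuous and tends exponentially to $H_i^\infty$, then $X_i/v_i$ tends exponentially to $\frac1N\sum_jH_j^\infty$.*

**Proof.** The matrices $X_i^\circ=H_i^\infty+Y_i$ have constant sum $\sum_jH_j^\infty$ and satisfy $\dot X^\circ=-L_cX^\circ-L_c(H-H^\infty)$. Apply Lemma 1(b), and use $v_i\ge\eta$ and $X-X^\circ=H-H^\infty$. ∎

A *mask* is any continuous, exponentially decaying signal, with no prescribed bound on its size or rate. It may be zero. Each agent integrates $v_i$ and runs two copies of (6).

The first copy has input $z_iz_i^T$ plus a mask. Let $\hat\Gamma_i$ be its output divided by $v_i$, and set

$$
[\hat A_i\;\;\hat B_i]:=r_iz_i^T\big(\hat\Gamma_i^T\hat\Gamma_i+e^{-t}I\big)^{-1}\hat\Gamma_i^T.
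$$

The second copy has input $\hat B_i$ plus a mask. Let $\check B_i$ be its output divided by $v_i$. The regularized inverse is a smooth function of $(\hat\Gamma_i,e^{-t})$ near $(\Gamma,0)$. Under Assumptions 1 and 3, two applications of Lemma 2 therefore give

$$
\hat\Gamma_i\to\Gamma,\qquad \hat A_i\to NA_i,\qquad \hat B_i\to NB_i,\qquad \check B_i\to B,\tag{7}
$$

all exponentially. No agent has used the value of $N$.

## 5 Distributed algorithm for the LQR problem

In this section $A_1,\dots,A_N$ are any matrices with sum $A$. The local residuals are those of (1):

$$
F_i(P):=NA_i^TP+NPA_i+Q-PDP,\qquad \sum_iF_i=NF.\tag{8}
$$

To accommodate masks and the estimation errors in (7), we allow perturbations $W_i(t,P)\in\mathbb S$. They are *admissible* if they are continuous, locally Lipschitz in $P$ uniformly on bounded time intervals, and satisfy

$$
\|W_i(t,P)\|\le\bar w\,e^{-\nu t}(1+\|P\|^2)\tag{9}
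$$

for some $\bar w,\nu>0$. Agent $i$ transmits $(P_i,Z_i)$ and runs

$$
\begin{aligned}
Z_i&=F_i(P_i)+W_i(t,P_i)+Y_i,\\
\dot P_i&=\sum_ja_{ij}(P_j-P_i)+\big[P_i+g_i^{-3/4}Z_i\big]_+-P_i,\\
\dot Y_i&=\sum_j(a_{ij}Z_j-a_{ji}Z_i),\\
\dot g_i&=e^{t/g_i}\,\|Z_i\|.
\end{aligned}\tag{10}
$$

The first and third lines form another copy of (6), which tracks the global residual. The second line moves the estimate along the tracked residual, and the last line sets the step size.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let the $W_i$ be admissible. Take any $P_i(0)\in\mathbb S$, any $g_i(0)\ge1$ and any $Y_i(0)\in\mathbb S$ with $\sum_iY_i(0)=0$. The solution of (10) exists for all $t\ge0$ and has the following properties.*

*(i) If $(A,B)$ is stabilizable, then $Y_i\to-F_i(P^*)$, and there is $C_*$ such that*

$$
\|P_i(t)-P^*\|\le C_*e^{-t/C_*},\qquad g_i(t)\le C_*\qquad(t\ge0,\ i\in\mathcal I).\tag{11}
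$$

*(ii) If in addition $Q>0$, one can take $C_*=\kappa^p$. Here $p$ is an absolute constant, and $\kappa\ge2$ is any common upper bound for $\|Q^{-1}\|$, $\|P^*\|$ and*

$$
n,\ N,\ \bar a,\ c_0,\ \eta^{-1},\ \lambda^{-1},\ \bar w,\ \nu^{-1},\ \|A_i\|,\ \|D\|,\ \|Q\|,\ \|P_i(0)\|,\ \|Y_i(0)\|,\ g_i(0).\tag{12}
$$

*(iii) If $(A,B)$ is not stabilizable, then $g_i(t)\to\infty$ for every $i$.*

In the setting of [1, Theorem 4], parts (i) and (ii) apply for every $\gamma>0$. Accuracy $\epsilon\in(0,1)$ is then reached by time $\kappa^p\log(\kappa^p/\epsilon)$.

The proof rests on three lemmas. The first concerns the centralized Riccati flow with variable speed and an integrable disturbance. For $Q>0$ it follows from the Lyapunov function of [1, Lemma 4].

**Lemma 3.** *Let Assumption 2 hold and let $(A,B)$ be stabilizable. For every $\beta>0$ there is $c\ge1$ with the following property. Suppose that $S:[0,\infty)\to\mathbb S_+$ solves $\dot S=\alpha F(S)+d$ with $S(0)=0$, where $\alpha(t)\ge0$ is locally bounded and $\int_0^\infty\|d\|\le\beta$. Then, with $\theta(t)=\int_0^t\alpha$,*

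$$
\|S(t)-P^*\|\le ce^{-\theta(t)/c}+c\int_0^te^{-(\theta(t)-\theta(s))/c}\|d(s)\|\,ds.\tag{13}
$$

*If $Q>0$, then $c$ can be bounded by a fixed polynomial in $n,\|A\|,\|D\|,\|Q^{-1}\|$ and $\|P^*\|$.*

**Proof.** See the Appendix. ∎

From now on we decrease $\lambda$, if necessary, so that $\lambda\le\nu$. The letter $C$ denotes constants, at least $1$, that may change from line to line. In Lemmas 4 and 5, each $C$ is bounded by a fixed polynomial in the quantities (12). These two lemmas do not use stabilizability.

On the maximal interval of existence, define

$$
\begin{gathered}
\varepsilon_i=g_i^{-3/4},\qquad \bar\varepsilon=\max_i\varepsilon_i,\qquad U_i=[P_i+\varepsilon_iZ_i]_+-P_i,\\
\bar P=\sum_i\pi_iP_i,\qquad S=\bar P-e^{-t}\bar P(0),\qquad \tilde P_i=P_i-S,\qquad E_i=Z_i-v_iF(S).
\end{gathered}
$$

The functions $\varepsilon_i$ and $\bar\varepsilon$ are nonincreasing and lie in $(0,1]$. For a function $f\ge0$ put

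$$
(\mathcal Kf)(t)=e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}f(s)\,ds,
$$

and let

$$
b=1+|P|+\|S\|,\qquad q=b\,(|\tilde P|+|U|)+b^2e^{-\lambda t},\qquad \xi=q+\mathcal Kq.\tag{14}
$$

The second lemma shows that $S$ follows a disturbed Riccati flow. Apart from a decaying transient, the whole disturbance carries a factor $\bar\varepsilon$, including the part caused by the projection.

**Lemma 4.** *We have $S(0)=0$, $S(t)\ge0$ and*

$$
\|U_i\|\le\varepsilon_i\|Z_i\|+Ce^{-t},\qquad |\tilde P|\le C\,\mathcal K|U|,\qquad |E|\le C\xi.\tag{15}
$$

*Moreover, with $\alpha:=\sum_i\pi_iv_i\varepsilon_i\ge\eta^2\bar\varepsilon$,*

$$
\dot S=\alpha F(S)+d,\qquad \|d\|\le C(e^{-t}+\bar\varepsilon\xi).\tag{16}
$$

**Proof.** Since $\dot P=-L_rP+U$, Lemma 1(a) gives the bound on $|\tilde P|$ and

$$
\dot S=\sum_i\pi_iU_i+e^{-t}\bar P(0)=-S+\sum_i\pi_i[P_i+\varepsilon_iZ_i]_+.\tag{17}
$$

As $S(0)=0$, it follows that $S\ge0$.

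Next, regard the $P$-equation as a linear system with matrix $-L_r-I$ and inputs in $\mathbb S_+$. Its transition matrix is $e^{-(t-s)}$ times a row-stochastic matrix. Variation of constants gives

$$
\|[P_i]_+-P_i\|\le e^{-t}|P(0)|.\tag{18}
$$

Nonexpansiveness of the projection now yields the bound on $\|U_i\|$.

Let $X_i=F_i(P_i)+Y_i=Z_i-W_i$. Then

$$
\dot X=-L_cX+G,\qquad G_i=\tfrac{d}{dt}F_i(P_i)-(L_cW)_i,\qquad |G|\le Cq.\tag{19}
$$

The last bound uses $|\dot P|\le C(|\tilde P|+|U|)$ and $|W|\le Cb^2e^{-\lambda t}$. The sum of the $Y_i$ remains zero, so (8) gives

$$
E_i=W_i+\Big(X_i-\frac{v_i}N\sum_jX_j\Big)+\frac{v_i}N\sum_j\big(F_j(P_j)-F_j(S)\big).
$$

The first and last terms have norm at most $Cq$. The middle term has norm at most $C\mathcal Kq$ by Lemma 1(b). This proves (15).

It remains to bound the projection correction $J_i:=U_i-\varepsilon_iZ_i$. It satisfies $J_i\ge0$ and $J_i(P_i+U_i)=0$, and therefore $J_iS=-J_i(\tilde P_i+U_i)$. Write $F(S)=Q+SA_S+A_S^TS$ with $A_S=A-\frac12DS$. Then

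$$
\langle J_i,F(S)\rangle=\operatorname{tr}(J_iQ)-2\operatorname{tr}\big(J_i(\tilde P_i+U_i)A_S\big)\ge-Cq\|J_i\|.
$$

By (18), also $\langle J_i,P_i\rangle\ge-Ce^{-t}\|J_i\|$. Consequently

$$
\|J_i\|^2=-\big\langle J_i,\;P_i+\varepsilon_iE_i+\varepsilon_iv_iF(S)\big\rangle\le C(e^{-t}+\varepsilon_i\xi)\|J_i\|.
$$

By (17), $d=e^{-t}\bar P(0)+\sum_i\pi_i(\varepsilon_iE_i+J_i)$, and (16) follows. ∎

The third lemma shows that the adaptation makes $d$ integrable. The agents never exchange step sizes, but their accumulated residuals are comparable. Put

$$
h_i(t)=1+\int_0^t\|Z_i\|,\qquad h=\sum_ih_i,
$$

and note that $h_i\le g_i$.

**Lemma 5.** *The solution of (10) exists for all $t\ge0$ and satisfies*

$$
b\le Ch^{1/4},\qquad \int_0^t\xi\le Ch(t)^{1/2},\qquad h\le Ch_i\quad(i\in\mathcal I),\tag{20}
$$

$$
|\tilde P|\le C,\qquad \int_0^\infty\|d\|\le C.\tag{21}
$$

**Proof.** Since $\varepsilon_i\|Z_i\|\le h_i^{-3/4}\dot h_i$, (15) gives $\int_0^t|U|\le Ch^{1/4}$. The transition matrix of $-L_r$ is row-stochastic, so $\|P_i(t)\|\le|P(0)|+\int_0^t|U|$. This proves the bound on $b$.

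For $f\ge0$ we have $\int_0^t\mathcal Kf\le\lambda^{-1}(1+\int_0^tf)$. As $h$ is nondecreasing, we obtain in turn

$$
\int_0^t|\tilde P|\le Ch^{1/4},\qquad\int_0^tq\le Ch^{1/2},\qquad\int_0^t\xi\le Ch^{1/2}.
$$

The transition matrix of $-L_c$ is column-stochastic, so (19) gives $|X(t)|\le|X(0)|+C\int_0^tq$. Together with $|W|\le Cb^2$, this yields

$$
\dot h=|Z|\le Ch^{1/2}.\tag{22}
$$

Thus $h$, $P$, $Z$ and $Y$ are bounded on bounded time intervals. So is $g_i$, because $0\le\dot g_i\le e^t\|Z_i\|$. The solution is therefore global.

The definition of $E$ gives

$$
\eta\|F(S)\|\le\|Z_i\|+|E|,\qquad |Z|\le N\|F(S)\|+|E|.\tag{23}
$$

Hence $|Z|\le C(\|Z_i\|+\xi)$ for every $i$, and integration gives $h\le Ch_i+Ch^{1/2}$. Using $Ch^{1/2}\le\frac12h+\frac12C^2$ and $h_i\ge1$, we conclude that $h\le Ch_i$. This completes (20) and shows that $\bar\varepsilon\le Ch^{-3/4}$.

By (15) and (22), we now have $|U|\le C$, and then $|\tilde P|\le C$. Finally, put $\Xi(t)=\int_0^t\xi$ and integrate by parts:

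$$
\int_0^th^{-3/4}\xi=h(t)^{-3/4}\,\Xi(t)+\frac34\int_0^th^{-7/4}\,\Xi\,\dot h\le C+C\int_1^\infty s^{-5/4}ds.
$$

Hence $\int_0^\infty\bar\varepsilon\xi\le C$, and (16) gives the second bound in (21). ∎

**Proof of Theorem 1.** Global existence is part of Lemma 5. Suppose first that $(A,B)$ is stabilizable. By (16) and (21), Lemma 3 applies to $S$. From here on, each $C$ is bounded by a fixed polynomial in the quantities (12), $\|P^*\|$ and the constant $c$ of Lemma 3.

Put $\Delta=S-P^*$, $\tau(t)=\int_0^t\bar\varepsilon$ and $\sigma=\eta^2/c$. Inequalities (13) and (21) give $\|\Delta\|\le C$, and hence $b\le C$. By (13) and (16),

$$
\|\Delta(t)\|\le Ce^{-\sigma\tau(t)}+C\int_0^te^{-\sigma(\tau(t)-\tau(s))}\big(e^{-s}+\bar\varepsilon(s)\xi(s)\big)ds.\tag{24}
$$

We establish three properties in turn:

- (P1) $|Z|$ and $\xi$ are integrable against an exponential weight in the time $\tau$;
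- (P2) every $g_i$ is bounded;
- (P3) the convergence is exponential in $t$.

*Establishing (P1).* Let $M\ge\max\{2/\lambda,2/\sigma\}$. The constants $C$ are independent of $M$ until $M$ is fixed. For a finite horizon $t$, define

$$
\omega=\bar\varepsilon\,e^{\tau/M},\qquad\|f\|_\omega=\int_0^t\omega f .
$$

Since $\bar\varepsilon\le1$ is nonincreasing, we have $\omega(s)\le e^{s/M}$, and $\omega(s')\le e^{(s'-s)/M}\omega(s)$ for $s'\ge s$. Fubini's theorem gives $\|\mathcal Kf\|_\omega\le\frac2\lambda(1+\|f\|_\omega)$. As $b\le C$, (14) and (15) imply

$$
\|\xi\|_\omega\le C+C\sum_i\int_0^t\omega\,\varepsilon_i\|Z_i\|.
$$

Split the $i$th integral according to the size of $g_i$. The times with $g_i\le M$ form an initial interval, possibly empty. On that interval

$$
\omega\varepsilon_i\|Z_i\|\le e^{s/M}\|Z_i\|\le\dot g_i,
$$

so it contributes at most $M$. At all other times $\varepsilon_i\le M^{-3/4}$. Therefore

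$$
\|\xi\|_\omega\le CM+CM^{-3/4}\,\big\||Z|\big\|_\omega.\tag{25}
$$

For a bound in the other direction, multiply (24) by $\omega$ and integrate. Since $\omega\,ds=e^{\tau/M}d\tau$ and $1/M\le\min\{\sigma/2,1/2\}$, Fubini's theorem gives

$$
\int_0^t\omega\|\Delta\|\le\frac{2C}{\sigma}\Big(1+\int_0^te^{\tau(s)/M}\big(e^{-s}+\bar\varepsilon\xi\big)ds\Big)\le C(1+\|\xi\|_\omega).
$$

Because $S$ is bounded and $F(P^*)=0$, (23) gives $|Z|\le C(\|\Delta\|+\xi)$. Combining these estimates with (25), we get

$$
\big\||Z|\big\|_\omega\le C_1M+C_1M^{-3/4}\big\||Z|\big\|_\omega,
$$

where $C_1$ is independent of $M$ and $t$. Fix $M=\max\{2/\lambda,\,2/\sigma,\,(2C_1)^{4/3}\}$. The integrals are finite, so the last term can be absorbed into the left side. Using (25) again and letting $t\to\infty$ gives

$$
\int_0^\infty\omega\,(|Z|+\xi)\le C.\tag{26}
$$

*Establishing (P2).* Monotonicity of $\bar\varepsilon$ gives $\tau(t)\ge t\bar\varepsilon(t)\ge t\,g_i(t)^{-3/4}$. Whenever $g_i\ge M^4$, we therefore have $t/g_i\le\tau g_i^{-1/4}\le\tau/M$, and

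$$
\frac{d}{dt}\big(4g_i^{1/4}\big)=\varepsilon_ie^{t/g_i}\|Z_i\|\le\omega|Z|.
$$

By (26), $g_i^{1/4}\le\max\{M,g_i(0)^{1/4}\}+C$. Thus $g_i\le C$.

*Establishing (P3).* By (P2), $\bar\varepsilon\ge\varepsilon_0:=1/C$. Set $\mu=\varepsilon_0/M\le\lambda/2$. Then $\tau/M\ge\mu t$ and $\omega\ge\varepsilon_0e^{\mu t}$, so

$$
\int_0^\infty e^{\mu t}(|Z|+\xi)\,dt\le C.\tag{27}
$$

From (24) and (26), $\|\Delta(t)\|\le Ce^{-\tau(t)/M}\le Ce^{-\mu t}$. Since $|U|\le\xi$, (15) and (27) give $|\tilde P(t)|\le Ce^{-\mu t}$. This proves (11).

Moreover, $|\dot Y|\le C|Z|$ is integrable, so $Y_i$ converges. Hence $Z_i$ converges, and its limit is zero by (27). Thus $Y_i\to-F_i(P^*)$, which completes (i).

If $Q>0$, Lemma 3 bounds $c$ by a fixed power of $\kappa$. Every subsequent constant, including $M$ and $1/\mu$, was formed by a fixed number of sums, products and fixed positive powers. This proves (ii).

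For (iii), suppose that some $g_i$ is bounded. By (20) and $h_i\le g_i$, the functions $h$ and $S$ are bounded and $\xi$ is integrable. By (23), $\|F(S)\|$ is integrable too. Along some sequence of times, $S$ therefore converges to a solution of (4) in $\mathbb S_+$. By Section 3, $(A,B)$ is stabilizable. Since each $g_i$ is nondecreasing, (iii) follows. ∎

**Remark.** For $B=0$ and $Q>0$, Theorem 1 also covers the Lyapunov certification problem of [1]. The agents compute the certificate for every coupling strength when $A$ is Hurwitz, and all $g_i$ diverge otherwise.

**Remark.** If the weights are constant, the zero-sum condition can be built in. Set $Y=-L_c\hat Y$ and $\dot{\hat Y}_i=Z_i$, with arbitrary $\hat Y_i(0)\in\mathbb S$. This produces a solution of (10) with $\sum_iY_i=0$, and the agents transmit $(P_i,\hat Y_i)$. Section 6.2 concerns the original implementation.

## 6 Robustness

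Theorem 1 places no limit on the size of the perturbations in (9). This section draws two consequences.

### 6.1 Unknown input matrix and network size

The *complete scheme* runs the two filters of Section 4 simultaneously with (10). In (10), the term $F_i(P_i)+W_i$ is implemented as

$$
\hat A_i^TP_i+P_i\hat A_i+Q-P_i\check B_iR^{-1}\check B_i^TP_i\tag{28}
$$

plus a symmetric mask.

**Theorem 2.** *Let Assumptions 1–3 hold and let $(A,B)$ be stabilizable. For all masks, and all initial states allowed in (6) and Theorem 1, the complete scheme satisfies*

$$
P_i(t)\to P^*,\qquad -R^{-1}\check B_i(t)^TP_i(t)\to K^*
$$

*exponentially, and every $g_i$ is bounded.*

**Proof.** The first two filters do not depend on $P$. By (7), the masked expression (28) differs from $F_i(P_i)$ by a polynomial of degree at most two in $P_i$ with continuous, exponentially decaying coefficients. This difference is admissible. Apply Theorem 1(i) and (7). ∎

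This solves Problem 1. If $B$ is known, one can replace $z_i$ by $x_i$ and $r_i$ by $r_i-Bu_i$, and omit the second filter. It then suffices that the $x_i$ span $\mathbb R^n$, as in [1, Assumption 1].

### 6.2 Masked data

Zero-sum initial states can be generated from private keys. Fix an undirected *key graph* on $\mathcal I$. For each of the three filters, every adjacent pair agrees privately on a matrix $\Lambda_{ij}=-\Lambda_{ji}$, symmetric for the third filter. Agent $i$ sets $Y_i(0)=\sum_j\Lambda_{ij}$.

Let $\mathcal C\subsetneq\mathcal I$ be a possibly empty coalition of agents that follow the algorithm. Its *view* of a run consists of:

- $Q$, $R$, the communication weights and the key graph;
- every signal transmitted by any agent at any time;
- the samples, masks, keys and states of its own members.

A view is *compatible* with a data set if some choice of masks, keys and permitted initial states produces it from that data set. Data sets are treated as collections of triples, with no prior relation between different samples.

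**Theorem 3.** *Let Assumption 1 hold, and suppose that the key graph restricted to $\mathcal I\setminus\mathcal C$ is connected. Consider two data sets, generated by stabilizable plants, that satisfy Assumptions 2 and 3 with the same $Q$ and $R$. A view compatible with the first is compatible with the second if and only if both have the same $\Gamma$, the same $B$, the same $P^*$ and the same samples on $\mathcal C$.*

**Proof.** By (7) and Theorem 2, the view determines $\Gamma$, $B$ and $P^*$ as limits. It also contains the samples of $\mathcal C$. This proves necessity.

For sufficiency, fix a run with the first data set and consider any one of the three filters. Let $H_i(t)$ be its input at agent $i$ before masking. Let $H_i'(t)$ be the same expression evaluated with the second sample of agent $i$, keeping $v_i$, $P_i$ and all filter outputs from the fixed run. By (7) and Theorem 2, $H_i-H_i'$ tends exponentially to a limit $\bar H_i$. For $i\in\mathcal C$ this difference is identically zero.

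We claim that $\sum_i\bar H_i=0$. For the first filter, both limiting sums equal $N\Gamma$. For the second, both equal $NB$, by (5) and the equality of the Gram matrices. For the third, each limiting sum is $N$ times the Riccati residual of the respective plant at $P^*$, which is zero.

For the second data set, add $H_i-H_i'-\bar H_i$ to the mask of agent $i$, and add $\bar H_i$ to $Y_i(0)$. The new mask is continuous and decays exponentially. The changes $\bar H_i$ vanish on $\mathcal C$ and sum to zero. They can therefore be produced by changing keys along a spanning tree of $\mathcal I\setminus\mathcal C$.

Make these changes in all three filters. Since

$$
H_i'+(H_i-H_i'-\bar H_i)+(Y_i+\bar H_i)=H_i+Y_i,
$$

the states $Y_i(t)+\bar H_i$, together with the original outputs and the original $v_i$, $P_i$ and $g_i$, solve the complete scheme for the second data set. Every item of the view is unchanged. ∎

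**Corollary 1.** *Under the hypotheses of Theorem 3, let $Q>0$ and $k=n-\dim\operatorname{span}\{x_i:i\in\mathcal C\}$. Every view is compatible with data from each plant $(A',B)$ with*

$$
A'=A+(P^*)^{-1}\Omega,\qquad\Omega^T=-\Omega,\qquad\Omega x_i=0\quad(i\in\mathcal C).
$$

*These state matrices form an affine space of dimension $k(k-1)/2$. In particular, the view does not determine $A$ when $k\ge2$.*

**Proof.** Keep all $z_i$ and put $r_i'=A'x_i+Bu_i$. This preserves $\Gamma$ and the samples on $\mathcal C$. Since $A'^TP^*+P^*A'=A^TP^*+P^*A$, the matrix $P^*$ solves the new Riccati equation. Detectability follows from $Q>0$, and stabilizability from Section 3. Theorem 3 therefore applies. The admissible $\Omega$ correspond to the skew-symmetric maps on a space of dimension $k$. ∎

Any scheme whose messages determine $A$ fails to have this property. The guarantee describes which data are possible when masks and keys have no publicly known bounds. It is not a differential-privacy guarantee.

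## 7 Case studies

Two scalar examples, both solved analytically, show that Theorem 1(i) fails for the dynamics (1), whichever gain is fixed. In both, $N=2$, the agents are joined by one edge, $Q=R=1$, and $\gamma>0$ is arbitrary. Theorem 1 gives exponential convergence of (10) in each case.

### 7.1 Unequal shares: divergence from the origin

Let $A=-\frac12$ and $B=0$, with shares $4A_1=-1+k$ and $4A_2=-1-k$. Put $p=\frac12(P_1+P_2)$, $e=\frac12(P_1-P_2)$ and $y=\frac12(Y_1-Y_2)$. Then (1) becomes

$$
\dot p=-p+ke+1,\qquad\dot e=kp-(1+2\gamma)e-2\gamma y,\qquad\dot y=2\gamma e.
$$

From the zero initial state, the Laplace transform of $p$ is

$$
\frac{\chi(s)}{s\big((s+1)\chi(s)-k^2s\big)},\qquad\chi(s)=s^2+(1+2\gamma)s+4\gamma^2.
$$

If $k^2>2\chi(1)$, the denominator has a real root greater than $1$, at which $\chi$ is positive. Hence $p$ is unbounded.

### 7.2 Nonzero keys: finite escape time

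Let $A=-1$, $B=1$ and $A_1=A_2=-\frac12$. Start (1) at $P_i(0)=0$ and $Y_1(0)=-Y_2(0)=k^2/(2\gamma)$. Substitute $P_i=kp_i$, $Y_1=-Y_2=k^2\zeta/(2\gamma)$ and $s=kt$. As $k\to\infty$, uniformly on bounded sets,

$$
p_1'=-p_1^2-\zeta+O(k^{-1}),\qquad p_2'=-p_2^2+\zeta+O(k^{-1}),\qquad\zeta'=O(k^{-2}).
$$

By continuous dependence, $(p_1,p_2)\to(-\tan s,\tanh s)$ on $[0,1]$. Since $\tan1>\tanh1$, the mean $p=\frac12(P_1+P_2)$ is below $-3$ at time $1/k$ for large $k$. The coupling terms cancel in the mean, so $\dot p\le1-2p-p^2$. The solution therefore escapes in finite time.

## 8 Conclusions

A local scalar adaptation removes the coupling-gain threshold from distributed LQR design with fragmented data. For stabilizable and detectable problems, it gives exponential convergence from arbitrary symmetric estimates on uniformly jointly strongly connected digraphs. Its tolerance of large vanishing perturbations allows the shares and the input matrix to be computed online and the data to be masked.

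The results concern continuous-time dynamics with exact communication. Persistent communication noise is not covered and may make the $g_i$ grow without bound. The exponent in Theorem 1(ii) has not been optimized, and for general digraphs the constants of Lemma 1 can depend exponentially on $N$.

## Appendix: Proofs of technical lemmas

### A.1 Proof of Lemma 1

Let $\Phi$ and $\Psi$ be the transition matrices of $-L_r$ and $-L_c$. They are row-stochastic and column-stochastic, respectively. The matrices $\bar aI-L_r$ and $\bar aI-L_c$ are entrywise nonnegative. By the Peano–Baker series, both $\Phi(t+T,t)$ and $\Psi(t+T,t)$ are therefore entrywise at least

$$
e^{-\bar aT}\Big(I+\int_t^{t+T}[a_{ij}(s)]\,ds\Big).
$$

Put $T'=(N-1)T$. By strong connectivity, the set of nodes reached from a given node grows in each window until it equals $\mathcal I$. Hence all entries of $\Phi(t+T',t)$ and $\Psi(t+T',t)$ are at least

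$$
\eta:=\big(e^{-\bar aT}\min\{1,\delta\}\big)^{N-1}.
$$

Under $\Phi$, the intervals between the smallest and largest entries of a vector are nested. Their length shrinks by a factor of at most $1-\eta$ over each period $T'$. All entries of column $j$ of $\Phi(t,s)$ thus tend to a common limit $\pi_j(s)\ge\eta$ as $t\to\infty$. For suitable $c_0$ and $\lambda$,

$$
|\Phi_{ij}(t,s)-\pi_j(s)|\le c_0e^{-\lambda(t-s)}.
$$

The semigroup property gives $\pi(s)^T=\pi(t)^T\Phi(t,s)$, so $\dot\pi^T=\pi^TL_r$. This yields the equation for $\bar X$, and variation of constants gives (3).

The matrix $\Psi$ does not increase the $\ell^1$ norm. On vectors with zero sum, it multiplies that norm by at most $1-\eta$ over each period $T'$. Apply this to $e_j-v(s)/N$, where $e_j$ is the $j$th unit vector. After enlarging $c_0$ if necessary,

$$
|\Psi_{ij}(t,s)-v_i(t)/N|\le c_0e^{-\lambda(t-s)}.
$$

Part (b) follows from variation of constants and $\sum_j\dot X_j=\sum_jU_j$.

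Finally, $v_i(t)\ge e^{-\bar at}\ge\eta$ for $t\le T'$. For $t\ge T'$, the identity $v(t)=\Psi(t,t-T')v(t-T')$ gives $v_i(t)\ge N\eta$. ∎

### A.2 Proof of Lemma 3

It suffices to find a smooth function $V$ and a constant $k\ge1$ such that, at every value $X$ that $S$ can take,

$$
\begin{gathered}
k^{-1}\|X-P^*\|^2\le V(X)\le k\|X-P^*\|^2,\\
\|\nabla V(X)\|\le k\|X-P^*\|,\qquad\langle\nabla V(X),F(X)\rangle\le-V(X)/k.
\end{gathered}\tag{29}
$$

Indeed, along $S$ we then have $\dot V\le-\alpha V/k+k^{3/2}\|d\|V^{1/2}$. The comparison lemma for $V^{1/2}$ gives (13), with $c$ polynomial in $k$ and $\|P^*\|$.

*The case $Q>0$.* We use the function of [1, Lemma 4], namely $V(X)=\|\Theta\|^2$ with $\Theta=(P^*)^{-1/2}(X-P^*)(P^*)^{-1/2}$. Put $\tilde Q=(P^*)^{-1/2}Q(P^*)^{-1/2}$ and $\tilde D=(P^*)^{1/2}D(P^*)^{1/2}$. Substituting (4) gives

$$
\langle\nabla V,F\rangle=-2\operatorname{tr}(\tilde Q\Theta^2)-2\operatorname{tr}\big(\tilde D\,\Theta^2(I+\Theta)\big)\le-\frac{2V}{\|Q^{-1}\|\,\|P^*\|}
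$$

for $X\ge0$, because then $I+\Theta\ge0$. Thus (29) holds on $\mathbb S_+$, with $k$ polynomial in $\|Q^{-1}\|$, $\|P^*\|$ and $\|(P^*)^{-1}\|$. Evaluating (4) on a unit eigenvector for the smallest eigenvalue of $P^*$ gives

$$
\lambda_{\min}(P^*)^{-1}\le\|Q^{-1}\|\big(2\|A\|+\|D\|\,\|P^*\|\big).
$$

This proves the polynomial bound on $c$.

*The general case.* Let $A_c=A-DP^*$ and $\Delta=S-P^*$. Then

$$
\dot\Delta=\alpha\,(A_c^T\Delta+\Delta A_c-\Delta D\Delta)+d,\qquad\Delta(0)=-P^*\le0.
$$

Apply variation of constants and discard the negative semidefinite terms. This gives

$$
0\le S(t)\le P^*+\beta\sup_{s\ge0}\|e^{A_cs}\|^2\,I.
$$

So $S$ stays in a compact convex set $\mathcal B\subset\mathbb S_+$ that contains $P^*$ and depends only on $A$, $D$, $Q$ and $\beta$.

Let $\varphi_s$ be the flow of $\dot P=F(P)$. Its equilibrium $P^*$ is locally exponentially stable because $A_c$ is Hurwitz. By Section 3, $\mathcal B$ is a compact subset of the open region of attraction, so convergence is uniform on $\mathcal B$. Using exponential stability near $P^*$ and uniform convergence elsewhere, choose $T_0>0$ such that

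$$
\|\varphi_{T_0}(X)-P^*\|\le\tfrac12\|X-P^*\|\qquad(X\in\mathcal B).
$$

The standard converse Lyapunov function $V(X)=\int_0^{T_0}\|\varphi_s(X)-P^*\|^2ds$ is smooth near $\mathcal B$. The trajectories from $\mathcal B$ over $[0,T_0]$ lie in a ball, on which $F$ has a Lipschitz constant $\ell$. Gronwall's inequality gives

$$
e^{-\ell s}\|X-P^*\|\le\|\varphi_s(X)-P^*\|\le e^{\ell s}\|X-P^*\|,
$$

and bounds the operator norm of the derivative of $\varphi_s$ by $e^{\ell s}$. These estimates give the bounds on $V$ and $\nabla V$ in (29). Finally,

$$
\langle\nabla V(X),F(X)\rangle=\|\varphi_{T_0}(X)-P^*\|^2-\|X-P^*\|^2\le-\tfrac34\|X-P^*\|^2,
$$

which gives the last inequality in (29) after enlarging $k$. ∎
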